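# Lower Bounds for the Uniform Error of Linear Estimators of the Trend for Processes Driven by a Hermite Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the equation
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dZ_t^{q,H},\quad X_0=x_0>0,\quad 0\le t\le T,$$
driven by a Hermite process of known order $q$ and index $H\in(\frac12,1)$. Its noiseless trend belongs to a Hölder class of order $\beta$. We find the smallest uniform error on an interior interval, as $\epsilon\to0$, among estimators linear in $dX$. These include all kernel estimators with non-random bandwidth. The two-sided error is asymptotic to a variational constant times $(\epsilon|\log\epsilon|^{q/2})^{\beta/(\beta+1-H)}$. For even $q$, the largest underestimate can be made of smaller order. If $\beta\le2$, the power $q/2$ is replaced by $1-H$, and the kernel proportional to $(1-|u|^\beta)_+^{H/(1-H)}$ attains the exact constant. If $\beta>2$, we find the exact order, which a two-bandwidth estimator attains and no fixed kernel does.

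**Keywords:** Hermite process, Linear multiplier, Linear minimax risk, One-sided error, Optimal kernel.

**Mathematics Subject Classification 2020:** Primary 62G05, Secondary 60G18, 62C20.

## 1 Introduction

Kernel estimation of the trend of a system with small noise is developed in Kutoyants (1994). Mishra and Prakasa Rao (2011) treated the linear multiplier under fractional Brownian noise, and Prakasa Rao (2026) extended the method to Hermite noise. For kernels with $k$ vanishing moments, he bounded the root mean square error at each time by a multiple of $\epsilon^{\beta/(\beta+1-H)}$, where $\beta=k+1$. The order $q$ of the noise does not enter this bound.

A confidence band for the trend requires a stronger bound, with the supremum over time inside the expectation. An upper confidence band requires this only for the largest underestimate. Our aim is to determine how far the result of Prakasa Rao (2026) can be strengthened in these two directions by any choice of kernel, bandwidth or other linear weights.

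The optimal two-sided error grows with $q$. For even $q$ and $\beta\le2$, however, the optimal underestimate is of smaller order than it is under fractional Brownian noise. This gain comes from non-negative kernels. For $\beta>2$ it conflicts with the vanishing moments needed to reduce the bias, and a different logarithmic exponent results.

For independent Gaussian errors and Gaussian white noise, exact uniform constants are due to Korostelev (1993) and Donoho (1994). We borrow their use of separated bumps and of optimal recovery. For Gaussian errors with long memory, Csörgő and Mielniczuk (1995) studied maximal deviations of kernel estimators and Wang (1996) obtained minimax rates. Veillette and Taqqu (2013) showed that the Rosenblatt law ($q=2$) has a sub-Gaussian left tail and an exponential right tail. We know of no earlier lower bound over all linear estimators, or one-sided optimality result, for the uniform error when $q\ge2$.

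Our lower bounds concern linear estimators only. The usual likelihood ratio argument is not available, since for $q=2$ different drifts can give mutually singular laws (Čoupek, Kříž and Maslowski (2025)). We condition instead on rare local events of a Gaussian process coupled to the noise.

## 2 Hermite Processes

Fix $q\ge1$ and $H\in(\frac12,1)$, and put
$$\alpha=\frac{1-H}{q},\qquad s=\frac12-\alpha,\qquad p=\frac1{1-H}.$$
The norms $\|\cdot\|_r$ refer to Lebesgue measure, and $\|V\|_\Omega=(EV^2)^{1/2}$. The letters $c,C$ denote positive constants not depending on $\epsilon$.

Let $W$ be an isonormal process on $L^2(\mathbb R)$ with multiple integrals $I_j$. Let $e_u(y)=c(u-y)_+^{s-1}$, normalized so that
$$r(u-v):=\int e_ue_v=[H(2H-1)/q!]^{1/q}\,|u-v|^{-2\alpha}.$$
For bounded measurable $f$ with compact support, put
$$Z^{(j)}(f)=I_j\Big(\int f(u)e_u^{\otimes j}du\Big),\quad 1\le j\le q,\qquad Z^{(0)}(f)=\int f.$$
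Write $Z=Z^{(q)}$. Then $Z_t=Z(1_{[0,t]})$ is the Hermite process $Z_t^{q,H}$, and $Z(f)=\int f\,dZ$.

We use the following standard facts (cf. Janson (1997), Tudor (2013)). The process $Z^{(j)}(1_{[0,t]})$ has stationary increments and is self-similar with index $1-j\alpha$. All moment norms are equivalent on a fixed chaos. Moreover,
$$EZ(f)^2=q!\iint f(u)f(v)r(u-v)^q\,du\,dv=C\int|\hat f(y)|^2|y|^{1-2H}dy.\tag{2.1}$$

The operator $Sg(u)=\int e_ug$ is a fractional integral of order $s$. It is injective on $L^2$, and we put $\|Sg\|_*=\|g\|_2$. Its range is the homogeneous Sobolev space of order $s$, in which $C_c^\infty$ is dense, and
$$\|\phi\|_*^2=C\iint\frac{|\phi(u)-\phi(v)|^2}{|u-v|^{1+2s}}du\,dv,\qquad \|\phi\|_{qp}\le C\|\phi\|_*.\tag{2.2}$$
The shift formula for multiple integrals gives
$$Z(f)(W+g)=\sum_{j=0}^q\binom qjZ^{(j)}(f\phi^{q-j})\quad\text{if }\phi=Sg\in C_c^\infty,\tag{2.3}$$
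$$E\big[Z(f)e^{W(g)-\|g\|_2^2/2}\big]=\int f\,(Sg)^q\quad\text{for }g\in L^2.\tag{2.4}$$

For a centered Gaussian process $\xi$ with $E\xi(u)^2=v(u)^2$, the Wick power is ${:}\xi^q{:}=v^q\mathrm{He}_q(\xi/v)$, taken to be zero where $v=0$. Here $\mathrm{He}_q$ is the Hermite polynomial. For even $q$ we have ${:}\xi^q{:}\ge-Cv^q$.

**Definition 2.1:** A continuous centered Gaussian process $\xi$ on $\mathbb R$ is *dominated* if
$$\mathrm{Var}\int f\xi\le\iint f(u)f(v)r(u-v)\,du\,dv$$
for all bounded $f$ with compact support.

If $\xi$ is dominated, then so is $h^{-\alpha}\xi((\cdot-t)/h)$.

**Lemma 2.1:** A dominated process $\xi$ can be coupled with $W$ so that $E[Z(f)\mid\xi]=\int f\,{:}\xi^q{:}$ for all such $f$.

**Proof:** The map $\int f(u)e_u\,du\mapsto\int f\xi$ extends to a contraction $A$ from $L^2$ to the Gaussian space of $\xi$. Hence there is a jointly Gaussian coupling with $E[W(g)\zeta]=E[(Ag)\zeta]$ for every $\zeta$ in that space.

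For $g=A^*\zeta$ we have $E[\zeta\mid W]=W(g)$ and $Sg(u)=E[\zeta\xi(u)]$ a.e. By (2.4), the variables $Z(f)$ and $\int f\,{:}\xi^q{:}$ have the same inner product with $e^{\zeta-E\zeta^2/2}$. These exponentials are total in $L^2(\sigma(\xi))$. ∎

The next lemma adapts two ideas from constructive field theory. They are the variational stability estimate of Barashkov and Gubinelli (2020) and the transfer operator bound of Guerra, Rosen and Simon (1972).

**Lemma 2.2:** Let $q$ be even.

(i) The limit $\kappa=\lim_{t\to\infty}t^{-1}\log Ee^{-Z_t}$ exists in $(0,\infty)$. Put $\kappa_1=\kappa^HH^{-H}(1-H)^{H-1}$, so that
$$\sup_{\lambda\ge0}(\lambda y-\kappa\lambda^{1/H})=(y/\kappa_1)^p,\qquad y\ge0.$$

(ii) If $G\ge0$ is bounded with compact support, then $\log Ee^{-Z(G)}\le\kappa\int G^{1/H}$.

(iii) For each $\eta>0$ there are $t_0>0$ and a continuous centered Gaussian process $\zeta$, vanishing outside $(0,t_0)$, with the following properties. Every finite sum of independent copies of $\zeta$, translated to non-overlapping intervals, is dominated. The mean $\bar V_N$ of $N$ independent copies of $t_0^{-1}\int{:}\zeta^q{:}$ satisfies
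$$\liminf_{N\to\infty}\frac1{Nt_0}\log P(\bar V_N\le-y)\ge-(y/\kappa_1)^p-\eta,\qquad0\le y\le2.$$

**Proof:** *Step 1.* We show that $\log Ee^{-Z_n}\le Cn$ for integers $n\ge1$. For $\phi\in C_c^\infty$ put
$$\mathcal E=\int_0^1\phi^q+\int_0^1\!\!\int_0^1\frac{|\phi(u)-\phi(v)|^2}{|u-v|^{1+2s}}du\,dv.$$
Fix $1\le j<q$ and let $\vartheta=j/(q-1)$. Since $q\alpha<\frac12$, we can choose $\tau$ with $j\alpha<\tau<\vartheta s$. Let
$$M_j=\sup_I|I|^{\tau-1}|Z^{(j)}(1_I)|,$$
where $I$ runs over the dyadic subintervals of $[0,1]$. Summing high moments over $I$ shows that $M_j$ has all moments.

Let $\phi_i$ be the function obtained by averaging $\phi$ over the dyadic intervals of length $2^{-i}$. With norms taken on $[0,1]$, we have $\|\phi-\phi_i\|_2^2\le2^{-2is}\mathcal E$ and $\|\phi_i\|_q^q\le\mathcal E$. Since $q-j=\vartheta+q(1-\vartheta)$, Hölder's inequality gives
$$\|\phi^{q-j}-\phi_i^{q-j}\|_1\le C\int_0^1|\phi-\phi_i|^\vartheta(|\phi|+|\phi_i|)^{q(1-\vartheta)}\le C2^{-is\vartheta}\mathcal E^{1-\vartheta/2}.$$
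A dyadic step function $v$ of level $i$ satisfies $|Z^{(j)}(v)|\le M_j2^{i\tau}\|v\|_1$. Also $|\phi_0|^{q-j}\le(1+\mathcal E)^{1-\vartheta/2}$. Telescoping over $i$, we get
$$|Z^{(j)}(1_{[0,1]}\phi^{q-j})|\le CM_j(1+\mathcal E)^{1-\vartheta/2}\quad\text{a.s.}$$

Apply this on each unit interval of $[0,n]$. By (2.2), the corresponding quantities $\mathcal E$ add up to at most $C(\int_0^n\phi^q+\frac12\|\phi\|_*^2)$. So (2.3) and Young's inequality yield a random variable $Q_n$, not depending on $g$, with $EQ_n\le Cn$ and
$$-Z_n(W+g)-\tfrac12\|g\|_2^2\le Q_n\quad\text{a.s., whenever }Sg\in C_c^\infty.\tag{2.5}$$

Take an orthonormal basis $(g_i)$ of $L^2$ with $Sg_i\in C_c^\infty$. Let $\gamma=(W(g_1),\dots,W(g_d))$, let $F$ be the polynomial with $F(\gamma)=E[Z_n\mid\gamma]$, and put
$$\Phi(y)=\sup_z\{-F(z)-|z-y|^2/2\}.$$
Applying (2.5) to rational combinations of $g_1,\dots,g_d$ gives $-F(\gamma)\le\Phi(\gamma)\le E[Q_n\mid\gamma]$. The dual form of Talagrand's Gaussian transportation inequality (Bobkov and Götze (1999)) states that, for integrable $\Phi$,
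$$E\exp\inf_y\{\Phi(y)+|\gamma-y|^2/2\}\le\exp E\Phi(\gamma).$$
Hence $Ee^{-F(\gamma)}\le e^{Cn}$. Let $d\to\infty$ and use Fatou's lemma.

*Step 2.* Write $r(u)=\int_0^\infty e^{-z|u|}\mu(dz)$, where $\mu(dz)=Cz^{2\alpha-1}dz$. For an integer $d\ge1$ put $\bar z=\lceil dz\rceil/d$ and
$$r_d(u)=\int_0^d(z/\bar z)e^{-\bar z|u|}\mu(dz).$$
This is the covariance of a finite sum $Y_d$ of independent stationary Ornstein–Uhlenbeck processes. Since $2z/(\bar z^2+y^2)\le2z/(z^2+y^2)$, comparison of spectral densities shows that $Y_d$ is dominated.

Put $V_d={:}Y_d^q{:}$, so that $V_d\ge-C_d$. We have $0\le r_d\le r$ and $r_d\to r$ pointwise. By Lemma 2.1 and (2.1), $E(Z(f)-\int fV_d)^2\to0$. Jensen's inequality and Fatou's lemma now give
$$Ee^{-\int fV_d}\le Ee^{-Z(f)}\le\liminf_{d\to\infty}Ee^{-\int fV_d}.\tag{2.6}$$

The vector of Ornstein–Uhlenbeck components is a reversible Markov process. For $\lambda\ge0$, its Feynman–Kac semigroup $\mathcal T_t^\lambda$ with potential $\lambda V_d$ is self-adjoint and positivity preserving. Write $\|\mathcal T_t^\lambda\|=e^{t\pi_d(\lambda)}$. If $G$ takes the values $\lambda_i\ge0$ on consecutive intervals of lengths $t_i$ and vanishes elsewhere, then
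$$Ee^{-\int GV_d}=\Big\langle1,\prod_i\mathcal T_{t_i}^{\lambda_i}1\Big\rangle\le\exp\int\pi_d(G(u))\,du.\tag{2.7}$$
For bounded $F$ of unit norm and $t\ge1$, the spectral theorem and positivity give
$$\langle F,\mathcal T_1^\lambda F\rangle^t\le\langle F,\mathcal T_t^\lambda F\rangle\le\|F\|_\infty^2\langle1,\mathcal T_t^\lambda1\rangle.$$
Therefore $t^{-1}\log E\exp(-\lambda\int_0^tV_d)\to\pi_d(\lambda)$.

Let $\Pi(t,\lambda)=t^{-1}\log Ee^{-\lambda Z_t}$. By (2.6) and (2.7), for every $t$,
$$\Pi(t,\lambda)\le\liminf_d\pi_d(\lambda)\le\limsup_d\pi_d(\lambda)\le\liminf_{t'\to\infty}\Pi(t',\lambda).$$
Thus $\lim_t\Pi(t,\lambda)=\sup_t\Pi(t,\lambda)=\lim_d\pi_d(\lambda)$. By self-similarity this limit equals $\kappa\lambda^{1/H}$. Step 1 gives $\kappa<\infty$, and $\kappa\ge\Pi(1,1)>0$. This proves (i).

For step functions, (ii) follows from (2.6) and (2.7). The general case follows by $L^2$ approximation and Fatou's lemma.

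*Step 3.* Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi<1$, and put $\zeta=\chi(\cdot/t_0)Y_d$. For an Ornstein–Uhlenbeck component of rate $z$, the standard deviation of its integral against $f$ is a constant times the norm of $f$ dual to
$$\|v\|_{(z)}=\Big(\int(v'^2+z^2v^2)\Big)^{1/2}.$$
Let $\chi_i$ be translates of $\chi(\cdot/t_0)$ with disjoint supports. If $t_0$ is so large that $\|\chi\|_\infty+\|\chi'\|_\infty/(zt_0)\le1$, then $\|\sum_i\chi_iv_i\|_{(z)}^2\le\sum_i\|v_i\|_{(z)}^2$. By duality and summation over the components,
$$\sum_i\mathrm{Var}\int f\chi_iY_d\le\mathrm{Var}\int fY_d.$$
This proves the domination.

The function $\tilde\Pi(\lambda)=t_0^{-1}\log E\exp(-\lambda\int{:}\zeta^q{:})$ is convex and nondecreasing on $[0,\infty)$, and it vanishes at zero. It satisfies
$$\tilde\Pi(\lambda)\ge t_0^{-1}\log Ee^{-\lambda\int_0^{t_0}V_d}-\lambda C_d\int_0^1(1-\chi^q).$$
Fix $\lambda_0$ with $\kappa\lambda_0^{1/H}-\eta\ge2\lambda_0$. Choose a fine finite net of $[0,\lambda_0]$, and then $d$, $\chi$ and $t_0$ in that order. By Step 2 and monotonicity, we obtain $\tilde\Pi(\lambda)\ge\kappa\lambda^{1/H}-\eta$ on $[0,\lambda_0]$. By convexity, $\tilde\Pi(\lambda)\ge2\lambda$ for $\lambda\ge\lambda_0$. Cramér's theorem identifies the limit in (iii) as $-\sup_{\lambda\ge0}(\lambda y-\tilde\Pi(\lambda))$, and (iii) follows. ∎

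**Remark 2.1:** For $q=2$, Veillette and Taqqu (2013, Theorem 3.2) show that $Z_1$ has the law of $\sum_n\lambda_n(\gamma_n^2-1)$, with independent standard normal $\gamma_n$ and
$$\lambda_n\sim\sqrt{2H(2H-1)}\,\Gamma(H)\cos(\pi H/2)\,(\pi n)^{-H}.$$
Then $\Pi(t,1)=\frac1{2t}\sum_n\{2t^H\lambda_n-\log(1+2t^H\lambda_n)\}$ is asymptotically a Riemann sum. Since $\int_0^\infty\{u^{-H}-\log(1+u^{-H})\}du=\pi/\sin(\pi(1-H)/H)$, we get
$$\kappa=\frac{[\sqrt{8H(2H-1)}\,\Gamma(H)\cos(\pi H/2)]^{1/H}}{2\sin(\pi(1-H)/H)}.$$

We now derive two maximal inequalities. Define
$$\mathcal N(G)=\sup\Big\{\Big|\int G\phi^q\Big|:\phi\in C_c^\infty,\ \|\phi\|_*\le1\Big\}.$$

**Lemma 2.3:** Let $G$ be absolutely continuous with compact support, and put $Z_G(t)=Z(G(\cdot-t))$. As $n\to\infty$,
$$\Big\|\sup_{[0,n]}|Z_G|\Big\|_\Omega\le(\mathcal N(G)+o(1))(2\log n)^{q/2}.\tag{2.8}$$
If $q$ is even and $G\ge0$, then also
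$$\Big\|\sup_{[0,n]}(-Z_G)_+\Big\|_\Omega\le(\kappa_1\|G\|_{1/H}+o(1))(\log n)^{1-H}.\tag{2.9}$$

**Proof:** The process $Z_G$ is stationary. Integration by parts shows that it is $\frac12$-Hölder on $[0,1]$, with a Hölder constant that has all moments.

We use Borell's theorem (see Ledoux (1996), Section 5). It states that a random element $F$ of the $q$-th chaos, with values in a separable Banach space, satisfies
$$\lim_{y\to\infty}y^{-2/q}\log P(\|F\|>y)=-\tfrac12\Big(\sup_{\|g\|_2\le1}\big\|E[Fe^{W(g)-\|g\|_2^2/2}]\big\|\Big)^{-2/q}.$$
For $F=Z_G|_{[0,1]}$ in $C[0,1]$, the supremum equals $\mathcal N(G)$ by (2.4). A union bound over unit intervals and integration of the tail give (2.8).

For (2.9), Lemma 2.2 and Chernoff's bound give
$$P(Z(G)\le-y)\le\exp\{-(y/(\kappa_1\|G\|_{1/H}))^p\}.$$
Apply a union bound on a grid of spacing $n^{-\eta}$. The largest oscillation between grid points has $\|\cdot\|_\Omega$-norm at most $n^{-\eta/2+o(1)}$. Letting $\eta\to0$ gives (2.9). ∎

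## 3 Preliminaries

We observe the solution of
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dZ_t,\quad X_0=x_0>0,\quad0\le t\le T.\tag{3.1}$$
Let $x_t=x_0\exp\int_0^t\theta$. The *trend* is $J(t)=\theta(t)x_t$. Fix $\beta,L,M>0$, let $k$ be the largest integer smaller than $\beta$, and put
$$[f]_\beta=\sup_{u\ne v}\frac{|f^{(k)}(u)-f^{(k)}(v)|}{|u-v|^{\beta-k}}.$$
Let $\Theta$ be the class of multipliers satisfying the following condition.

$(A_1)$ On $[0,T]$, we have $|\theta|\le M$ and $[J]_\beta\le L$.

Prakasa Rao (2026) places the smoothness condition on $\theta$. Since $\theta=J/x$, a class defined in that way lies between two classes of type $(A_1)$. So the choice does not affect any order of magnitude below.

Call a function $J$ *admissible* if $[J]_\beta\le L$ and $\|J\|_\infty\le c_1:=\frac12x_0\min(M,1/T)$. It is then the trend of the multiplier $\theta(t)=J(t)/(x_0+\int_0^tJ)\in\Theta$.

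Fix $0<a<b<T$. A *linear estimator* is a separable process
$$\hat J(t)=\int_0^TK_t(u)\,dX_u,\qquad a\le t\le b.$$
Here each $K_t$ is a non-random bounded measurable function, extended by zero outside $[0,T]$. It may depend on $t$ and $\epsilon$ in any way. We define the risks
$$R(\hat J)=\sup_\Theta\Big\|\sup_{[a,b]}|\hat J-J|\Big\|_\Omega,\qquad R^\pm(\hat J)=\sup_\Theta\Big\|\sup_{[a,b]}(\pm(\hat J-J))_+\Big\|_\Omega.$$
Thus $R^-$ measures underestimation. A linear estimator contains no additive constant, so $R^-$ cannot be lowered by shifting the estimator upwards.

Write $X=x+\epsilon U$, so that $U_t=Z_t+\int_0^t\theta U$. Gronwall's lemma gives $\sup_{[0,T]}|U|\le e^{MT}\sup_{[0,T]}|Z|$. The error decomposes as
$$\hat J(t)-J(t)=\Big(\int K_tJ-J(t)\Big)+\epsilon Z(K_t)+\epsilon\int K_t\theta U.\tag{3.2}$$

For the next two lemmas, fix a linear estimator. The constants and the $o(1)$ terms do not depend on it. Fix $D\ge4$. For small $h>0$ put
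$$n=\Big\lfloor\frac{b-a}{Dh}\Big\rfloor,\qquad t_j=a+jDh,\qquad\Lambda f=\frac1n\sum_{j=1}^n\int K_{t_j}(u)\,f\Big(\frac{u-t_j}h\Big)du.$$
Let $\mathcal D$ be the set of functions in $C_c^\infty$ that vanish outside $[-D/4,D/4]$.

A *cell* is a continuous centered Gaussian process $\xi$, vanishing outside $[-D/4,D/4]$, such that all finite sums $\sum_j\xi_j(\cdot-jD)$ of independent copies are dominated. An event $A\in\sigma(\xi)$ of positive probability has the *profile*
$$m(u)=E[{:}\xi^q{:}(u)\mid A].$$

For example, let $0\ne\phi\in\mathcal D$ and let $\gamma$ be standard normal. By (2.2), the Gram matrix of the functions $\phi(\cdot-jD)$ for $\|\cdot\|_*$ has operator norm at most
$$\|\phi\|_*^2+C\|\phi\|_1^2D^{-1-2s},\tag{3.3}$$
with $C$ independent of $D$. If this is at most one, Bessel's inequality shows that $\gamma\phi$ is a cell. The event $\{\gamma>y\}$ of probability $n^{-1}\log n$ then has the profile
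$$m=\mu_n\phi^q,\qquad\mu_n=E[\mathrm{He}_q(\gamma)\mid\gamma>y]\sim(2\log n)^{q/2}.\tag{3.4}$$

**Lemma 3.1:** Let $\sigma=\pm1$ and $R=R^\sigma(\hat J)$. Let $f\in\mathcal D$ and $\psi\ge0$ satisfy $\psi[f]_\beta\le Lh^\beta$ and $\psi\|f\|_\infty\le c_1$.

(a) For admissible $J$ and $a\le t\le b$,
$$\Big|\int K_tJ-J(t)\Big|\le R,\qquad\epsilon\|Z(K_t)\|_\Omega\le CR.$$
In particular, $\psi|\Lambda f-f(0)|\le R$.

(b) Suppose also that $2\|f^{(k)}\|_\infty\le(D/2)^{\beta-k}[f]_\beta$, which holds for a given $f$ when $D$ is large. Then, for every cell and every event $A$ with profile $m$,
$$\psi(f(0)-\Lambda f)+\sigma\epsilon h^{H-1}\Lambda m\le R\Big[\Big(1+\frac2{nP(A)}\Big)^{1/2}+C_f\psi\|m\|_1\Big].\tag{3.5}$$

(c) If $\phi\in\mathcal D$ and $\|\phi'\|_1\le B$, then for small $h$,
$$\sigma\epsilon h^{H-1}|\log h|^{q/2}\Lambda(\phi^q)\le C_BR.$$

**Proof of (a):** The first inequality follows by taking expectations in (3.2) for the trends $J$ and $-J$. For $\theta=0$ we have $\epsilon E|Z(K_t)|=2\epsilon E(\sigma Z(K_t))_+\le2R$. Equivalence of moments gives the second inequality.

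**Proof of (b):** Put $f_j=f((\cdot-t_j)/h)$ and $m_j=h^{H-1}m((\cdot-t_j)/h)$. Couple $W$ with $\sum_jh^{-\alpha}\xi_j((\cdot-t_j)/h)$ as in Lemma 2.1, and let $A_j$ be the event $A$ for $\xi_j$. The other cells are independent of $A_j$ and have centered Wick powers. Hence
$$E[Z(K)\mid A_j]=\int Km_j\tag{3.6}$$
for every integrand $K$.

Let $\omega_j$ be independent fair signs, independent of everything else, and take the trend $J=\psi\sum_j\omega_jf_j$. It is admissible by the assumptions on $f$, because the supports are at least $Dh/2$ apart. Define the weights
$$\Xi_j=(1-\sigma\omega_j)\,1_{A_j}/P(A).$$
They are independent and non-negative, with mean $1$ and second moment $2/P(A)$. The Cauchy–Schwarz inequality gives
$$\frac1n\sum_jE\big[\Xi_j\,\sigma(\hat J(t_j)-J(t_j))\big]\le R\,\Big\|\frac1n\sum_j\Xi_j\Big\|_\Omega\le R\Big(1+\frac2{nP(A)}\Big)^{1/2}.$$

We evaluate the left side using (3.2). Since $E[\Xi_j\omega_i]=-\sigma1_{\{i=j\}}$, the first term contributes $\psi(f(0)-\Lambda f)$. By (3.6), the second contributes $\sigma\epsilon h^{H-1}\Lambda m$.

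For the third term, fix the signs and put $y(t)=E[U_t\mid A_j]$. Then $y'=\theta y+m_j$ and $y(0)=0$, so $\|y\|_\infty+\|y'\|_1\le Ch^H\|m\|_1$. Also $\|\theta\|_\infty+h\|\theta'\|_\infty\le C_f\psi$. The function $v=\theta y$ has compact support in $(0,T)$ and satisfies
$$\|v\|_1+h\|v'\|_1\le C_f\psi h^H\|m\|_1.$$
Since $|\hat v(z)|\le\min(\|v\|_1,\|v'\|_1/|z|)$, Parseval's identity, (2.1) and part (a) give
$$\epsilon\Big|\int K_{t_j}v\Big|\le C\epsilon\|Z(K_{t_j})\|_\Omega\,\|v\|_1^{1-H}\|v'\|_1^H\le C_fR\psi\|m\|_1.$$
This proves (3.5).

**Proof of (c):** We have $\|\phi(\cdot+z)-\phi\|_2^2\le C_B\min(|z|,1)$ and $2s<1$. Hence (3.3) is bounded, and $c_B\gamma\phi$ is a cell for some $c_B>0$. Apply (3.4) and (3.5) with $f=0$. ∎

For even $q$, the profiles (3.4) are non-negative. The next lemma supplies profiles of the opposite sign.

**Lemma 3.2:** Let $q$ be even. Let $g$ be a step function with values in $[0,2]$, and let $\rho$ be a smooth probability density, both supported in $[-D/8,D/8]$. Suppose that $h\to0$ and $\lambda\to\infty$ as $\epsilon\to0$, with
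$$\limsup_{\epsilon\to0}\frac{\lambda\|g\|_p^p}{\kappa_1^p\,|\log h|}<1.\tag{3.7}$$
Then there are smooth functions $g_\epsilon$, supported in $\operatorname{supp}g+\operatorname{supp}\rho$ and bounded in $C^1$, with $g_\epsilon\ge g*\rho-o(1)$ uniformly. For $0<\delta\le1$, and $f,\psi$ as in Lemma 3.1(b), they satisfy
$$\psi(f(0)-\Lambda f)+\epsilon\Big(\frac\lambda{\delta h}\Big)^{1-H}\Lambda\big(g_\epsilon(\cdot/\delta)\big)\le\big(1+o(1)+C_f\psi\lambda^{1-H}\big)R^-(\hat J).\tag{3.8}$$

**Proof:** Take $\zeta$ from Lemma 2.2(iii). Fill each interval $I$ on which $g$ has a constant value $g_I>0$ with $\lfloor\lambda|I|/t_0\rfloor$ blocks of length $t_0/\lambda$. Put an independent translated copy of $\lambda^\alpha\zeta(\lambda\,\cdot)$ on each block, and call the sum $\xi$.

Let $A$ be the event that, for every $I$, the mean of ${:}\xi^q{:}$ over the blocks in $I$ is at most $-\lambda^{1-H}g_I$. Then
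$$\log P(A)\ge-\lambda\big(\|g\|_p^p/\kappa_1^p+D\eta+o(1)\big).$$
By (3.7), we have $nP(A)\to\infty$ if $\eta$ is chosen small enough.

Write the profile of $A$ as $-\lambda^{1-H}\tilde g$. By exchangeability, the mean of $\tilde g$ over each block in $I$ is at least $g_I$. Since the Wick power is bounded below, $\tilde g\le C$. So the mean of $|\tilde g|$ over each block is at most $2C$.

It follows that $g_\epsilon=\tilde g*\rho$ is bounded in $C^1$. Replacing $\tilde g$ by its block means changes $g_\epsilon$ by $O(1/\lambda)$, and the unfilled part of $\operatorname{supp}g$ has length $O(1/\lambda)$. Hence $g_\epsilon\ge g*\rho-O(1/\lambda)$.

For each $z\in\operatorname{supp}\rho$, the process $\delta^{-\alpha}\xi(\cdot/\delta-z)$ is a cell. In this cell $A$ has the profile $-(\lambda/\delta)^{1-H}\tilde g(\cdot/\delta-z)$. Apply (3.5) with $\sigma=-1$ and integrate against $\rho(z)\,dz$. ∎

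Finally we need a duality relation. Let $\mathcal G$ be the set of $G\in C_c^\infty$ satisfying the following condition.

$(A_2)$ $\int G=1$ and $\int u^jG(u)\,du=0$ for $1\le j\le k$.

Define
$$\mathcal B(G)=\sup_{[f]_\beta\le1}\Big|\int Gf-f(0)\Big|,\qquad C_0=\inf_{G\in\mathcal G}\{\mathcal B(G)+\mathcal N(G)\}.$$
Let $\mathcal C$ be the convex hull of the functions $\pm\phi^q$ with $\phi\in C_c^\infty$ and $0<\|\phi\|_*<1$.

**Lemma 3.3:** We have $C_0=\sup\{f(0):f\in\mathcal C,\ [f]_\beta<1\}$. In particular, $0<C_0<\infty$.

**Proof:** Every such $f$ satisfies $f(0)\le\mathcal B(G)+\mathcal N(G)$ for all $G\in\mathcal G$.

For the converse, let $\bar{\mathcal C}$ be the closure of $\mathcal C$ in $L^p$. It is weakly compact by (2.2). Let $\mathcal H$ be the set of $g$ with $[g]_\beta\le1$ and $g(0)=\dots=g^{(k)}(0)=0$. It is compact for locally uniform convergence, and
$$\mathcal B(G)+\mathcal N(G)=\max_{f\in\bar{\mathcal C},\ g\in\mathcal H}\int G(f-g).$$
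By the minimax theorem, some pair $(f,g)$ satisfies $\int G(f-g)\ge C_0$ for all $G\in\mathcal G$. An affine function bounded below on the affine space $\mathcal G$ is constant. Hence $f-g$ is a.e. a polynomial of degree at most $k$, whose value at zero is at least $C_0$. Thus $[f]_\beta\le1$ and $f(0)\ge C_0$.

Take $f_i\in\mathcal C$ converging to $f$ in $L^p$, and a smooth probability density $\rho$ with small support around zero. Then $f_i*\rho\to f*\rho$ uniformly, together with all derivatives. In the same sense, $f_i*\rho$ is a limit of convex combinations of translates of $f_i$, and these lie in $\mathcal C$. Now $[f*\rho]_\beta\le1$, and $(f*\rho)(0)$ is close to $f(0)$. Multiplying an approximant by a constant slightly below one completes the proof. ∎

## 4 Main Results

Let $\mathcal R_\epsilon$ and $\mathcal R_\epsilon^\pm$ be the infima of $R$ and $R^\pm$ over all linear estimators. Put
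$$\nu=\beta+1-H,\qquad\ell=\nu^{-1}\log(1/\epsilon),\qquad w=(\epsilon\ell^{q/2})^{1/\nu}.$$
With $G_h=h^{-1}G(\cdot/h)$, the kernel estimator of Prakasa Rao (2026) is
$$\hat J_{G,h}(t)=\int_0^TG_h(u-t)\,dX_u.$$
All limits are taken as $\epsilon\to0$.

**Theorem 4.1:** For every $q\ge1$ and $\beta>0$,
$$\mathcal R_\epsilon\sim C_0\,L^{(1-H)/\nu}\,\big(\epsilon(2\ell)^{q/2}\big)^{\beta/\nu}.$$
Kernel estimators with $G\in\mathcal G$ come arbitrarily close to the constant $C_0$. Moreover, $\mathcal R_\epsilon^+\asymp w^\beta$. If $q$ is odd, then also $\mathcal R_\epsilon^-\asymp w^\beta$.

For $\beta\le2$, put $f_*(u)=(1-|u|^\beta)_+$. Put $L_\beta=L$ if $\beta\le1$, and $L_\beta=2^{\beta-2}L/\beta$ if $1<\beta\le2$.

**Theorem 4.2:** Suppose that $q$ is even and $0<\beta\le2$. Then
$$\mathcal R_\epsilon^-\sim L_\beta^{(1-H)/\nu}\Big(\frac{\kappa_1\,\epsilon\,\ell^{1-H}}{\|f_*\|_p}\Big)^{\beta/\nu}.$$
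This is attained asymptotically by $\hat J_{G_*,h_*}$, where
$$G_*=\frac{f_*^{H/(1-H)}}{\int f_*^{H/(1-H)}},\qquad h_*=\Big(\frac{\kappa_1\,\epsilon\,\ell^{1-H}}{L_\beta\|f_*\|_p}\Big)^{1/\nu}.$$

The rate and the kernel are the same for every even $q$. For $\beta=2$, the kernel is the biweight when $H=\frac23$ and the triweight when $H=\frac34$. For $q=2$, Remark 2.1 makes the constant explicit.

**Theorem 4.3:** Suppose that $q$ is even and $\beta>2$. Then
$$\mathcal R_\epsilon^-\asymp\big(\epsilon\ell^{q/2}\big)^{\beta/\nu}\,\ell^{-(q-2+2H)/(3-H)}.\tag{4.1}$$
Let $G\in C_c^\infty$ be a symmetric probability density and let $\Gamma\in\mathcal G$. The order (4.1) is attained by
$$\hat J=\hat J_{G,h}+\hat J_{\Gamma,w}-G_h*\hat J_{\Gamma,w},\qquad h=\delta w,\qquad\delta=\ell^{-(q/2-1+H)/(3-H)}.\tag{4.2}$$
In contrast, for every fixed bounded kernel $G$ with compact support and $\int G=1$, and all non-random bandwidths $h\to0$,
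$$\liminf_{\epsilon\to0}\big(\epsilon\ell^{q/2}\big)^{-\beta/\nu}R^-(\hat J_{G,h})>0.\tag{4.3}$$

The estimator (4.2) is a form of twicing (cf. Stuetzle and Mittal (1979)), with bandwidths of different orders. We claim optimality for the estimators of Theorems 4.2 and 4.3 only with respect to $R^-$.

## 5 Proofs of Theorems

For each estimator used in the upper bounds, $\|K_t\|_1$ is bounded. So the last term of (3.2) contributes $O(\epsilon)$ to the risk, which is negligible. The bandwidths of these estimators satisfy $|\log h|\sim\ell$. By self-similarity, the process $Z(G_h(\cdot-t))$ has the law of $h^{H-1}Z_G(t/h)$.

**Proof of Theorem 4.1:** Define $h$ by $Lh^\beta=\epsilon h^{H-1}(2\ell)^{q/2}$. For $G\in\mathcal G$, the relations (3.2) and (2.8) give
$$R(\hat J_{G,h})\le(\mathcal B(G)+\mathcal N(G)+o(1))\,Lh^\beta.$$
This proves the upper bounds.

For the lower bound, take a finite convex combination $f=\sum_i\lambda_i\sigma_i\phi_i^q\in\mathcal C$, with signs $\sigma_i$ and $[f]_\beta<1$. Choose $D$ so large that every $\gamma\phi_i$ is a cell and the condition in Lemma 3.1(b) holds.

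Put $\psi=\epsilon h^{H-1}\mu_n$. Then $\psi\sim Lh^\beta$ and $\psi\mu_n\to0$. By (3.4) and (3.5), for each $i$,
$$\psi\big(f(0)-\Lambda f+\sigma_i\Lambda(\phi_i^q)\big)\le(1+o(1))R^{\sigma_i}(\hat J).$$
Multiply by $\lambda_i$ and add. The terms containing $\Lambda$ cancel, leaving $\psi f(0)\le(1+o(1))R(\hat J)$. Lemma 3.3 gives the constant $C_0$.

If $\sigma=1$, or if $q$ is odd, we can take a single term $f=\sigma\phi^q$ with $f(0)>0$. The same inequality then gives $\mathcal R_\epsilon^\sigma\ge cw^\beta$. ∎

**Proof of Theorem 4.2:** Put $\psi_*=L_\beta h_*^\beta$, which is the asserted asymptotic value. If $[J]_\beta\le L$, then
$$\Big|\frac{J(t+u)+J(t-u)}2-J(t)\Big|\le L_\beta|u|^\beta.$$
For $\beta>1$ this follows by integrating $J'(t+v)-J'(t-v)$. Hence the bias of $\hat J_{G_*,h_*}$ is at most $\psi_*(1-\int G_*f_*)$.

By (2.9), the second term of (3.2) contributes to $R^-$ at most $1+o(1)$ times
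$$\epsilon h_*^{H-1}\kappa_1\ell^{1-H}\|G_*\|_{1/H}=\psi_*\|f_*\|_p\|G_*\|_{1/H}=\psi_*\int G_*f_*.$$
The last step is the case of equality in Hölder's inequality. Adding the two contributions proves the upper bound.

For the lower bound, we first construct a compactly supported $f$ with
$$f(0)=1,\qquad f\le f_*,\qquad[f]_\beta\le L/L_\beta.\tag{5.1}$$
For $\beta\le1$, take $f=f_*$. For $1<\beta\le2$, let $f=f_*$ on $[-1,1]$, and let
$$f(u)=-\beta Q\,\Phi\big((|u|-1)/Q\big),\qquad|u|\ge1.$$
Here $\Phi\ge0$ is smooth with compact support in $[0,\infty)$, and $\Phi(y)=y$ near zero.

On $|u|\le cQ$ we have $f'(u)=-\beta\operatorname{sgn}(u)\min(|u|,1)^{\beta-1}$, whose Hölder constant is $\beta2^{2-\beta}=L/L_\beta$. On each half-line $\pm u\ge1$, the function $f'$ has Lipschitz constant $O(1/Q)$. It is also bounded uniformly in $Q$. So (5.1) holds for large $Q$.

Fix $\tau\in(0,1)$ and a probability density $\rho\in C_c^\infty$. Define $\lambda$, $h$ and $\psi$ by
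$$\lambda=\tau\ell\,(\kappa_1/\|f_*\|_p)^p,\qquad\psi=L_\beta h^\beta=\epsilon(\lambda/h)^{1-H}.$$
Then $\psi=\tau^{(1-H)\beta/\nu}\psi_*$. Choose a step function $g$ with $f_*\le g\le2$ and $\tau\|g\|_p^p<\|f_*\|_p^p$, and take $D$ large.

Write $R=R^-(\hat J)$ and $e=f*\rho-g_\epsilon$. Lemma 3.2, applied to $f*\rho$ with $\delta=1$, gives
$$\psi\big((f*\rho)(0)-\Lambda e\big)\le(1+o(1))R.\tag{5.2}$$

The functions $e$ are bounded in $C^1$ and supported in a fixed interval. Since $f\le g$, they satisfy $e\le o(1)$ uniformly. Take $\chi\in\mathcal D$ equal to one on that interval and at zero. For fixed $\eta>0$ and small $\epsilon$, the functions $\phi=\chi\cdot(\eta-e)^{1/q}$ lie in $\mathcal D$ and are bounded in $C^1$. They satisfy $e=\eta\chi^q-\phi^q$.

Lemma 3.1(a), applied with a small constant multiple of $\psi$, and Lemma 3.1(c) give
$$\psi\Lambda(\chi^q)\le\psi+CR,\qquad-\psi\Lambda(\phi^q)\le C_\eta\,\ell^{1-H-q/2}R=o(1)R.$$
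Substituting in (5.2), we obtain
$$\psi\big((f*\rho)(0)-\eta\big)\le(1+C\eta+o(1))R.$$
Let $\epsilon\to0$ and then $\eta\to0$. Finally let $\rho$ concentrate at zero and let $\tau\to1$. This gives $\liminf\mathcal R_\epsilon^-/\psi_*\ge1$. ∎

**Proof of Theorem 4.3:** The right side of (4.1) equals $w^\beta\delta^2$. The definitions of $w$ and $\delta$ give
$$\epsilon w^{H-1}\ell^{q/2}=w^\beta,\qquad\epsilon\Big(\frac\ell{\delta w}\Big)^{1-H}=w^\beta\delta^2.\tag{5.3}$$

*Upper bound.* Put $\Delta=\hat J_{\Gamma,w}-J$ on a fixed neighbourhood of $[a,b]$ with closure in $(0,T)$. The estimator (4.2) satisfies
$$\hat J-J=(\hat J_{G,h}-G_h*J)+(\Delta-G_h*\Delta).$$
By (2.9) and (5.3), the first term contributes $O(w^\beta\delta^2)$ to $R^-$.

Since $G$ is symmetric, the second term is at most $Ch^2\sup|\Delta''|$ in absolute value. Differentiate (3.2) twice. Use $(A_2)$ and Taylor's formula for $J''$, and apply (2.8) to $\Gamma''$. This gives
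$$\big\|\sup|\Delta''|\big\|_\Omega\le C\big(w^{\beta-2}+\epsilon w^{H-3}\ell^{q/2}+\epsilon w^{-2}\big)\le Cw^{\beta-2}.$$
So the second term also contributes $O(w^\beta\delta^2)$.

*Lower bound.* Let $\hat J$ be any linear estimator and put $R=R^-(\hat J)$. Define $\Lambda$ with $w$ in place of $h$ and with $D=24$.

Apply Lemma 3.2 with $g=2\cdot1_{[-3,3]}$, with $\rho$ supported in $[-1,1]$, with $f=0$, and with $\lambda=c\ell$ for a small constant $c$. By (5.3),
$$w^\beta\delta^2\Lambda\big(g_\epsilon(\cdot/\delta)\big)\le CR.\tag{5.4}$$

For small $\epsilon$, the function $F(v)=v^2-1+g_\epsilon(v)$ is at least $\frac12$ everywhere. Take $\chi\in C_c^\infty(-1,1)$ equal to one near zero, and put
$$\phi(u)=\chi(u)\big(\delta^2F(u/\delta)\big)^{1/q}.$$
The function $F^{1/q}$ has uniformly bounded variation on $[-4,4]$. Outside $[-4\delta,4\delta]$, the second factor of $\phi$ equals $(u^2-\delta^2)^{1/q}$, which is monotone on each side. Hence $\|\phi'\|_1\le C$. Lemma 3.1(c) and (5.3) give
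$$-w^\beta\Lambda(\phi^q)\le CR.\tag{5.5}$$

Now let $f(u)=\chi(u)^q(\delta^2-u^2)$. For small $\epsilon$,
$$f=\delta^2g_\epsilon(\cdot/\delta)-\phi^q.$$
So (5.4) and (5.5) give $w^\beta\Lambda f\le CR$. On the other hand, $[f]_\beta$ and $\|f\|_\infty$ are bounded, so Lemma 3.1(a) gives $w^\beta(\delta^2-\Lambda f)\le CR$. Adding these inequalities yields $w^\beta\delta^2\le CR$, which proves (4.1).

*Fixed kernels.* Put $R=R^-(\hat J_{G,h})$. Suppose first that $G\ge0$ a.e. Apply Lemma 3.1(a) at $t=a$, with an admissible trend equal to $c(u-a)^2$ near $a$. Its two inequalities give
$$R\ge c\max(h^2,\epsilon h^{H-1})\ge c\,\epsilon^{2/(3-H)}.$$
Since $2/(3-H)<\beta/\nu$, this implies (4.3).

Suppose next that $G<0$ on a set of positive measure. Approximating the indicator of that set gives $\phi\in C_c^\infty$ with $\int G\phi^q<0$. There is also $f\in C_c^\infty$ with $\int Gf\ne f(0)$. For this estimator, with $D$ large and $h$ small, $\Lambda$ is integration against $G$. Parts (a) and (c) of Lemma 3.1 give
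$$R\ge c\max\big(h^\beta,\ \epsilon h^{H-1}|\log h|^{q/2}\big).$$
The first term increases with $h$ and the second decreases. Both have order $w^\beta$ at $h=w$. This proves (4.3). ∎

## 6 Estimator for the Multiplier $\theta(\cdot)$

Let $\bar X_t$ be the point of $[x_0e^{-MT},x_0e^{MT}]$ nearest to $X_t$. A linear estimator $\hat J$ defines the estimator $\hat\theta(t)=\hat J(t)/\bar X_t$ of the multiplier. Define its three risks as in Section 3, with $\hat\theta-\theta$ in place of $\hat J-J$.

**Theorem 6.1:** Under $(A_1)$, the infima of these risks over all such $\hat\theta$ have the same orders as $\mathcal R_\epsilon$, $\mathcal R_\epsilon^+$ and $\mathcal R_\epsilon^-$ in Theorems 4.1–4.3.

**Proof:** We have
$$\bar X_t(\hat\theta(t)-\theta(t))=\hat J(t)-J(t)+\theta(t)(x_t-\bar X_t).$$
The factor $\bar X_t$ lies between two positive constants, and $|x_t-\bar X_t|\le\epsilon|U_t|$. So each risk of $\hat\theta$ is comparable to the corresponding risk of $\hat J$, up to a term $O(\epsilon)$. This term is of smaller order than all the rates in Section 4. ∎

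**Remark 6.1:** Theorem 6.1 of Prakasa Rao (2026) states a mean square error of smaller order than $\epsilon^2$ for an estimator built from an auxiliary process. In its proof, the factor $\varphi_\epsilon^{-2}$ in the term $D_3$ is omitted when the estimates are combined. With that factor restored, balancing bias and variance gives $\epsilon^{2\beta/(\beta+1-H)}$ for smoothness $\beta$. This agrees with the power of $\epsilon$ in the squares of the risks above.
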